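\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dI}{\mathbb{I}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\whk}{\wh{K}_{T}}
\newcommand{\whm}{\wh{M}_{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\op}{o_{\dP}}
\newcommand{\Op}{O_{\dP}}
\newcommand{\liml}{\overset{\mathcal{D}}{\longrightarrow}}
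\newcommand{\limp}{\overset{\dP}{\longrightarrow}}
\newcommand{\limf}{\rightsquigarrow}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Stationarity vs integration at any frequency]{Stationarity against integration at an arbitrary frequency in the autoregressive process with polynomial trend}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study stationarity tests for an autoregressive path with a polynomial trend when the unit roots may lie anywhere on the unit circle. First, we give the exact rate and the limiting distribution of the Leybourne--McCabe statistic, for any number of roots, any multiplicities and any order of the trend. For a root at $-1$, this solves a problem left open by Pro\"ia and corrects the limit stated there without trend. Then, we show that the two-sided test built on this statistic is not uniformly consistent, and we construct a test which is. It needs neither the location nor the multiplicity $d$ of the root. Finally, we prove that the detection rate is $\sqrt{\log T}/T^{d}$, we compute the Gaussian power envelope at this rate, and we show that our test attains it for all $d$ at once.
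\end{abstract}

\maketitle

\noindent \textbf{Notations.} Every sequence is zero for $t\le 0$ and is identified with the vector of its values at $t=1,\dots,T$. The lag operator $L$ and the summation operator $\Sigma=(I-L)^{-1}$ are thus commuting matrices. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\dI$ for the indicator function. The orthogonal projection on the polynomials in $t$ of degree at most $r$ is $P$, and $P^\perp=I-P$. The value $r=-1$ means that there is no trend, so that $P=0$. Integrals without limits are over $[0,1]$, and $C$ is a generic constant which does not depend on $T$.

\section{The LMC statistic under arbitrary unit roots}
\label{SecStat}

We observe a path of size $T$ from the model
\begin{equation}
\label{Mod}
\Theta(L)X_t=\mu(t/T)+S^\eta_t+\veps_t,\qquad 1\le t\le T,
\end{equation}
where $\mu$ is a polynomial of degree at most $r$ and $\Theta(z)=1-\theta_1z-\dots-\theta_pz^p$ does not vanish for $|z|\le1$. The nonstationary part is
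\begin{equation}
\label{ModS}
S^\eta_t=\sum_{j=0}^{J}\sigma_j\re Z_{j,t},\qquad (I-\rho_jL)^{d_j}Z_{j,t}=\eta_{j,t},\qquad \rho_j=e^{\ii\omega_j},
\end{equation}
with $0=\omega_0<\omega_1<\dots<\omega_J\le\pi$. Each component has a scale $\sigma_j>0$ and a multiplicity $d_j\ge1$, except that the root at $1$ may be absent, which we write $\sigma_0=d_0=0$. The vectors
\[
(\veps_t/\sigma_\veps,\ \re\eta_{0,t},\ \im\eta_{0,t},\ \dots,\ \re\eta_{J,t},\ \im\eta_{J,t}),\qquad t\ge1,
\]
where $\sigma_\veps>0$, are independent and identically distributed, centered, with identity covariance matrix. For $d_j=1$, the $j$-th component is the undamped stochastic cycle of \cite{Harvey}. If $\rho_j=\pm1$, then $\im\eta_{j,t}$ plays no role and we recover the random walks of \cite{Proia}. We want to test
\[
\cH_0:\text{``$S^\eta=0$''}\qquad\text{against}\qquad\cH_1:\text{``$S^\eta$ has at least one component''}.
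\]

The standard procedures, designed for a simple root at $1$, are the KPSS test of \cite{KPSS} and the LMC test of \cite{LMC}. Pro\"ia \cite{Proia} obtains the limit of the LMC statistic $\whk$ for any $r$, under $\cH_0$ and for a root at $1$. For a root at $-1$, Theorem 1.2 of \cite{Proia} states that $\whk\to0$ in probability, and the limit of $T\whk$ in the presence of a trend is left open. A two-sided test is proposed there for $p=0$, and a test for ARMA processes which would not require choosing the root beforehand is also left open. The degeneracy itself is known in the seasonal literature. The KPSS statistic and its seasonal version \cite{CanovaHansen} tend to zero when a unit root lies at a seasonal frequency other than the one tested, and prefiltering at known frequencies repairs this \cite{BusettiTaylor,Taylor}. The effect of persistent cycles on a variance ratio of the same form, when a root at $1$ is also present, is studied in \cite{BRT}. Recent spectral tests such as \cite{OuldHayePhilippe} concern the frequency zero. When the frequency is unknown, the classical tool is the largest ordinate of the periodogram \cite{Fisher,LinLiu}, and \cite{Bierens} uses the periodogram for inference on complex unit roots. Detection rates for deterministic sinusoids are found in \cite{CaiEldarLi,JuditskyNemirovski}. We know of no earlier power envelope for an integrated component at an unknown frequency.

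We first describe the limit of $\whk$ under every alternative \eqref{ModS}. The processes involved are defined in Section \ref{SecProc}. In Section \ref{SecTest}, we build a test for an unknown root and show that it is asymptotically optimal. All proofs are in Section \ref{SecProof}.

\medskip

Let $\check\theta_T$ be an estimator of $\theta$ and $\check\Theta$ the associated polynomial. The residuals and the LMC statistic are
\begin{equation}
\label{Stat}
\wh\veps=P^\perp\check\Theta(L)X\qquad\text{and}\qquad\whk=\frac{\|\Sigma\wh\veps\|^2}{T\,\|\wh\veps\|^2}.
\end{equation}
Under $\cH_0$, if $\check\theta_T$ is consistent, $\whk\liml\int B_r^2$ by Theorem 1.1 of \cite{Proia}. We denote by $\mathsf k_\alpha$ the $\alpha$-quantile of this limit.

\begin{rem}
As in \cite{Proia}, the results of this section require a consistent $\check\theta_T$. The condition is void if $p=0$ or if $\theta$ is known. The estimators of Remark 1.1 in \cite{Proia} need the location of the root. The test of Section \ref{SecTest} will not require consistency under fixed alternatives.
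\end{rem}

Let $d=\max_{j\ge1}d_j$ be the largest multiplicity away from $1$, with $d=0$ if $J=0$. Let
\[
\cJ=\{j\ge1: d_j=d\}\qquad\text{and}\qquad q_j=|1-\rho_j|^{-1}\quad (j\ge 1).
\]
The processes $B_r$, $C_{r,k}$ and $W_{r,k}$ below are built from one Wiener process $W$. The pairs $(\cE_j,\xi_j)$ are independent of $W$ and of each other, and $g_r$ is a deterministic polynomial.

\begin{thm}
\label{ThmLim}
Assume that $\cH_1$ holds and that $\check\theta_T\limp\theta$. If $d_0\ge d$, then
\begin{equation}
\label{LimA}
\frac{\whk}{T}\liml\frac{\sigma_0^2\int C_{r,d_0}^2}{\sigma_0^2\int W_{r,d_0-1}^2+\dI_{\{d=d_0\}}\sum_{j\in\cJ}\sigma_j^2\cE_j}.
\end{equation}
If $d_0<d$, then
\begin{equation}
\label{LimB}
T\whk\liml\frac{\sum_{j\in\cJ}q_j^2\sigma_j^2\cE_j+\int\big(\varsigma\,C_{r,d-1}-g_r\sum_{j\in\cJ}q_j\sigma_j\xi_j\big)^2}{\sum_{j\in\cJ}\sigma_j^2\cE_j},
\end{equation}
where $\varsigma=(\sigma_\veps^2+\sum_{j\in\cJ}q_j^2\sigma_j^2)^{1/2}$ if $d=1$, and $\varsigma=\sigma_0\,\dI_{\{d_0=d-1\}}$ if $d\ge2$. Both limits are almost surely positive and finite.
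\end{thm}

Thus $T$ and $1/T$ are the only possible rates. In particular, a root at $1$ is hidden from the usual one-sided test as soon as another root has a larger multiplicity. For $J=0$, \eqref{LimA} is the result of \cite{Proia}, and for $d_0=d=1$ it is a limit of the kind found in \cite{BRT}. The case $J=1$, $\rho_1=-1$, $d_1=1$, $d_0=0$ of \eqref{LimB} answers the first question of \cite{Proia}.

\begin{prop}
\label{PropNeg}
Assume that $S^\eta_t=-S^\eta_{t-1}+\sigma\eta_t$, with $\sigma>0$ and $\eta_t$ real, and that $\check\theta_T\limp\theta$. Then, for every $r\ge-1$,
\[
T\whk\liml\frac14+\frac{\int\Big(\sqrt{1+4\sigma_\veps^2/\sigma^2}\;B_r-\wt W(1)\,g_r\Big)^2}{4\int\wt W^2},
\]
where $\wt W$ is a standard Wiener process independent of $B_r$.
\end{prop}

\begin{rem}
Without trend, we have $B_r=W$ and $g_r=0$, so our limit is smaller than $1/2$ with positive probability. The limit stated in Proposition 1.1 of \cite{Proia} is almost surely larger than $1/2$, and must therefore be corrected. The argument given there uses a single Wiener process for $(\eta_t)$. Two are needed, because $2\Sigma S^\eta=S^\eta+\sigma\Sigma\eta$ and the partial sums of $\eta_t$ and of $(-1)^t\eta_t$ are asymptotically independent.
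\end{rem}

For $p=0$, Theorem \ref{ThmLim} shows that the two-sided test of \cite{Proia}, which rejects when $\whk\notin[\mathsf k_{\alpha/2},\mathsf k_{1-\alpha/2}]$, is consistent against every fixed alternative. However, between the two rates there are frequencies at which $\whk$ has the same order as under $\cH_0$.

\begin{prop}
\label{PropBlind}
Let $p=0$, $d_0=0$, $J=1$, $d_1=1$ and $\omega_1=b/\sqrt T$ with $b>0$. Then, for every $\sigma_1>0$,
\[
\whk\liml\frac1{b^2}\bigg(1+\frac{\int(B_r-\xi_1g_r)^2}{\cE_1}\bigg).
\]
Consequently, there is $b>0$ for which the asymptotic power of the two-sided test is bounded away from $1$, uniformly in $\sigma_1$.
\end{prop}

\begin{proof}
See Section \ref{SecProof} for Theorem \ref{ThmLim} and both propositions.
\end{proof}

\section{The limiting stochastic processes}
\label{SecProc}

Let $W$ be a standard Wiener process on $[0,1]$. A complex Wiener process is one whose real and imaginary parts are independent standard Wiener processes. For a continuous function $F$, let $F^{(0)}=F$ and $F^{(k)}(\tau)=\int_0^\tau F^{(k-1)}$. Let $\Lambda(u)=(1,u,\dots,u^r)'$ and $M=\int\Lambda\Lambda'$. The kernel $R_r(u,v)=\Lambda(u)'M^{-1}\Lambda(v)$ defines the orthogonal projection $\cR_r$ of $L^2([0,1])$ on the polynomials of degree at most $r$. We set $R_{-1}=0$.

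\begin{defi}[Boundary Polynomial]
For $\tau,v\in[0,1]$, let
\[
G_r(\tau,v)=\int_0^\tau R_r(u,v)\dd u\qquad\text{and}\qquad g_r(\tau)=G_r(\tau,1).
\]
\end{defi}

\begin{defi}[Bridges and Detrended Processes]
Let
\[
h_r(F)(\tau)=F(\tau)-g_r(\tau)F(1)+\int\partial_vG_r(\tau,v)F(v)\dd v.
\]
Following \cite{MacNeill,Proia}, we set, for $k\ge0$,
\[
C_{r,k}=h_r(W^{(k)}),\qquad B_r=C_{r,0},\qquad W_{r,k}=W^{(k)}-\cR_rW^{(k)}.
\]
\end{defi}

\begin{defi}[Energy and End Value of a Cycle]
Let $V_1,\dots,V_J$ be independent complex Wiener processes, independent of $W$. For $j\in\cJ$, let
\[
\xi_j=\re V_j^{(d-1)}(1)\qquad\text{and}\qquad
\cE_j=\begin{cases}\frac12\int|V_j^{(d-1)}|^2&\text{if }\omega_j<\pi,\\[1ex] \int(\re V_j^{(d-1)})^2&\text{if }\omega_j=\pi.\end{cases}
\]
\end{defi}

For example, $g_0(\tau)=\tau$ and $B_0$ is the Brownian bridge, while $g_1(\tau)=3\tau^2-2\tau$. The polynomial $g_r$ appears in \eqref{LimB} because the trend fitted to an oscillating sequence depends on its last, uncompensated, oscillation.

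\begin{defi}[Detection Probability]
For a complex Wiener process $V$, $d\ge1$ and $c>0$, let
\[
\pi_d(c)=\dP\Big(c^2\int|V^{(d-1)}|^2>4\Big).
\]
\end{defi}

By the Karhunen--Lo\`eve expansion, $\int B_r^2$ and $\int|V^{(d-1)}|^2$ are nontrivial weighted sums of independent chi-square variables, so they have no atoms. Hence $\pi_d$ is continuous and increases from $0$ to $1$. For $d=1$, the Cameron--Martin formula shows that $\int|V|^2$ has Laplace transform $1/\cosh\sqrt{2\lambda}$, which is that of the exit time of a Wiener process from $[-1,1]$ (see \cite{BorodinSalminen}). By scaling,
\[
\pi_1(c)=\dP\Big(\sup_{[0,1]}|W|<\frac c2\Big)=\frac4\pi\sum_{k\ge0}\frac{(-1)^k}{2k+1}\exp\Big(-\frac{(2k+1)^2\pi^2}{2c^2}\Big).
\]

\section{An optimal test adapted to an unknown unit root}
\label{SecTest}

In this section we assume in addition that $(\veps_t)$ is independent of $(\eta_{j,t})$ and that $\dE|\veps_1|^{2+\delta}<\infty$ for some $0<\delta\le2$. We fix a level $0<\alpha<1$.

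The amplitude of an integrated cycle varies along the path, so its energy is spread over several Fourier frequencies. We therefore scan bands of slowly growing width. Let $m=m_T$ be integers with $m\to\infty$ and $m^2=o(\log T)$, let $n=4m+2$, and let $\lambda_l=2\pi l/T$. For each integer $0\le k\le T/2$, let $\Pi_k$ be the orthogonal projection on the span of the vectors $(\cos\lambda_lt)_t$ and $(\sin\lambda_lt)_t$ for $l\in\mathbb Z$, $|l-k|\le m$. Its rank is at most $n$. From the detrended path $\wh X=P^\perp X$, we compute the Bartlett estimator
\[
\wh f(\omega)=\sum_{|h|<\ell}\Big(1-\frac{|h|}{\ell}\Big)\wh\gamma(h)\cos h\omega,\qquad\wh\gamma(h)=\frac1T\langle\wh X,L^{|h|}\wh X\rangle,\qquad\ell=\lceil\log T\rceil.
\]
With the convention $0/0=0$, the scan statistic is
\[
\whm=\max_{0\le k\le T/2}\frac{\|\Pi_k\wh X\|^2}{b_k^2\,\wh f(\lambda_k)},
\]
where
\[
b_k=\sqrt{2\nu_k}+\sqrt n\qquad\text{and}\qquad\nu_k=\log(1+T\sin\lambda_k)+\sqrt{\log T}.
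\]
The thresholds are lower near $0$ and $\pi$. There the energy of a cycle has a different distribution, and near $0$ part of it is absorbed by the trend. Our test is
\begin{equation}
\label{Test}
\varphi_T^*=\dI_{\{\whk>\mathsf k_{1-\alpha}\ \text{or}\ \whm>1\}}.
\end{equation}
Adding a component of vanishing size to a calibrated test is the power enhancement principle of \cite{FanLiaoYao}. The critical values are unchanged, and $\varphi_T^*$ rejects whenever the LMC test built on the same estimator does.

We write $\dE_0$ for the expectation under $\cH_0$. For a given $d\ge1$, we write $\dE_{\omega,\sigma}$ for the expectation when $S^\eta$ has a single component,
\begin{equation}
\label{Single}
S^\eta=\sigma\re Z,\qquad(I-\rho L)^dZ=\eta,\qquad\rho=e^{\ii\omega},\quad0\le\omega\le\pi.
\end{equation}
Only $\omega$ and $\sigma$ may vary with $T$. Let
\[
\sigma_T(c)=c\,\sigma_\veps\frac{\sqrt{\log T}}{T^d}\qquad\text{and}\qquad\cP_d(c)=\alpha+(1-\alpha)\,\pi_d(c).
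\]
In \eqref{Test}, $\check\theta_T$ is any estimator which is consistent under $\cH_0$ and along the sequences \eqref{Single} with $\sigma=O(\sigma_T(1))$. The ordinary Yule--Walker estimator computed from $\wh\gamma$ has this property, by Lemmas \ref{LemSignal} and \ref{LemNoise}, and it uses no information on the roots.

\begin{thm}
\label{ThmTest}
The test $\varphi^*_T$ has the following properties.
\begin{enumerate}
\item[(i)] Under $\cH_0$, $\dP(\whm>1)\to0$ and $\dE_0\varphi_T^*\to\alpha$.
\item[(ii)] Under every fixed alternative \eqref{ModS}, $\whm\limp\infty$, so the power tends to $1$.
\item[(iii)] For every $d\ge1$ and $c>0$,
\[
\liminf_{T\to\infty}\ \inf_{0\le\omega\le\pi}\ \inf_{\sigma\ge\sigma_T(c)}\dE_{\omega,\sigma}\varphi_T^*\ \ge\ \cP_d(c).
\]
\end{enumerate}
The same holds if $\whk$ is replaced by the KPSS statistic $\wt K_T=\|\Sigma\wh X\|^2/(T^2\wh f(0))$.
\end{thm}

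Since $\cP_d(c)\to1$ as $c\to\infty$, the test is consistent uniformly in the frequency whenever $\sigma T^d/\sqrt{\log T}\to\infty$. For Gaussian noise, no test can do better, except on a polynomially small set of frequencies.

\begin{thm}
\label{ThmEnv}
Assume that $(\veps_t)$ is Gaussian, and let $d\ge1$, $c>0$ and $\Delta>0$. There is $\beta>0$ with the following property. Let $(\varphi_T)$ be any sequence of tests with $\limsup\dE_0\varphi_T\le\alpha$, possibly randomized and depending on $\theta$, $\mu$, $\sigma_\veps$, $d$ and $c$. Then, for all large $T$, the set
\[
\Omega_T=\big\{\omega\in[0,\pi]:\ \dE_{\omega,\sigma_T(c)}\varphi_T>\cP_d(c)+\Delta\big\}
\]
has Lebesgue measure at most $T^{-\beta}$.
\end{thm}

For Gaussian noise, the bound in (iii) is therefore an equality, and $\cP_d(c)$ is the asymptotic maximin power. It depends neither on the trend nor on the autoregression, and a single test attains it for all $c$ and $d$. These statements are asymptotic. The rates involved are logarithmic, and we make no claim about the best tuning in small samples.

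\begin{rem}
The version based on $\wt K_T$ uses neither $p$ nor $\check\theta_T$. Its proof only requires the power series $1/\Theta$ to have geometrically decreasing coefficients and no zero on the unit circle. It thus applies unchanged when $1/\Theta$ is replaced by any causal and invertible ARMA filter, which answers the second question of \cite{Proia}.
\end{rem}

\section{Proof of the main results}
\label{SecProof}

We write $\Psi(z)=1/\Theta(z)=\sum_{h\ge0}\psi_hz^h$. The coefficients $\psi_h$ decrease geometrically, so $\Psi(L)$ is bounded uniformly in $T$ for both norms. For random vectors $x$ of length $T$, we write $x\limf F$ if the polygonal line through the points $(t/T,x_t)$, taken constant on $[0,1/T]$, converges weakly to $F$ in $C([0,1])$. We use the continuous mapping theorem freely, together with three classical results on independent centered variables $\zeta_1,\zeta_2,\dots$
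\begin{itemize}
\item \emph{Invariance principle} (see Theorem 7.1.4 of \cite{EthierKurtz}). Let the $\zeta_t$ be real vectors, possibly depending on $T$, with uniformly integrable squared norms. If $T^{-1}\sum_{t\le T\tau}\mathrm{Cov}(\zeta_t)\to\tau I$ for all $\tau$, then $T^{-1/2}\Sigma\zeta$ converges in the sense of $\limf$ to a standard multivariate Wiener process.
\item \emph{Bernstein's inequality} \cite{BLM}. If $|\zeta_t|\le a$ and $\sum\dE\zeta_t^2\le1$, then $\dP(\sum\zeta_t>y)\le\exp(-y^2/(2+2ay/3))$ for $y\ge0$.
\item \emph{The von Bahr--Esseen inequality} \cite{vBE}. For $1\le\kappa\le2$, $\dE|\sum\zeta_t|^\kappa\le2\sum\dE|\zeta_t|^\kappa$.
\end{itemize}

The first lemma is a triangular version of the demodulation used in \cite{ChanWei}.

\begin{lem}
\label{LemInv}
Let $\rho_j$ and $u_j$ be numbers of modulus one, which may depend on $T$. Define $F_j$ by
\[
Z_{j,t}=T^{d_j-1/2}\,u_j\,\rho_j^t\,F_{j,t}.
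\]
Then $F_j\limf V_j^{(d_j-1)}$ for each component, where $V_j$ is a complex Wiener process. This holds jointly with the convergence of $\Sigma\veps/(\sigma_\veps\sqrt T)$ to a real Wiener process and, for each $j$ such that $T|1-\rho_j|\to\infty$, of $\Sigma\eta_j/\sqrt T$ to a complex one. All these Wiener processes are independent.
\end{lem}

\begin{proof}
Let $\eta^*_{j,t}=\bar u_j\rho_j^{-t}\eta_{j,t}$, so that $F_j=T^{1/2-d_j}\Sigma^{d_j}\eta_j^*$. Let $\zeta_t$ collect $\veps_t/\sigma_\veps$ and the real and imaginary parts of the $\eta^*_{j,t}$ and of the relevant $\eta_{j,t}$. The distribution of $\|\zeta_t\|$ depends neither on $t$ nor on $T$. The covariance matrix of $\zeta_t$ is the identity, apart from the entries linking $\eta_{j,t}$ to $\eta^*_{j,t}$. Up to sign, these are the real and imaginary parts of $\bar u_j\rho_j^{-t}$, whose partial sums are bounded by $2/|1-\rho_j|=o(T)$. We apply the invariance principle and integrate $d_j-1$ times.
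\end{proof}

\begin{lem}
\label{LemElem}
In (a), (b) and (c), assume that $x\limf F$.
\begin{enumerate}
\item[(a)] If $|z_T|=1$ and $T|1-z_T|\to\infty$, then $T^{-1}\sum_tz_T^tx_t\limp0$. Moreover, the image of $(z_T^tx_t)_t$ by $P$ is $\op(1)$ in maximum norm.
\item[(b)] We have $P^\perp x\limf F-\cR_rF$.
\item[(c)] If $F(0)=0$, then $\sup_{|z|=1}\|\Psi(zL)x-\Psi(z)x\|_\infty\limp0$.
\item[(d)] For any vector $x$, with $y=\Sigma x$, we have uniformly in $t$
\[
(\Sigma P^\perp x)_t=y_t-g_r\Big(\frac tT\Big)y_T+\frac1T\sum_{l=1}^T\partial_vG_r\Big(\frac tT,\frac lT\Big)y_l+O\Big(\frac{\|y\|_\infty}T\Big).
\]
In particular, $\|\Sigma P^\perp x\|_\infty\le C\|\Sigma x\|_\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Delta>0$. By tightness, there is $K$ such that, with probability at least $1-\Delta$, $x$ is uniformly within $\Delta$ of a vector which is bounded by $K$ and piecewise constant with at most $K$ pieces. For such a vector, the average in (a) has modulus at most $2K^2/(T|1-z_T|)$. This proves the first claim. Next,
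\[
(Px)_t=\Lambda(t/T)'M_T^{-1}\,\frac1T\sum_{l=1}^T\Lambda(l/T)\,x_l,
\]
where $M_T=T^{-1}\sum_l\Lambda(l/T)\Lambda(l/T)'=M+O(1/T)$. This gives the rest of (a), and (b). For (c), $\|L^hx-x\|_\infty$ tends to zero in probability for each $h$ and is at most $2\|x\|_\infty$, while $(\psi_h)$ is summable. Finally, $(\Sigma Px)_t=\sum_lG(l/T)x_l$, where $G$ is a polynomial of degree at most $r$ whose coefficients are within $O(1/T)$ of those of $G_r(t/T,\cdot)$. Summation by parts gives
\[
(\Sigma Px)_t=G(1)y_T-\sum_{l<T}\big(G((l+1)/T)-G(l/T)\big)y_l,
\]
and (d) follows from Taylor's formula.
\end{proof}

\begin{lem}
\label{LemRes}
Let $w=S^\eta+\veps$. Then $\wh X=P^\perp(\Psi(L)w+\mathsf e)$, where $\mathsf e$ is deterministic, does not depend on $S^\eta$, and satisfies $\sum_t|\mathsf e_t|\le C$. If $\check\theta_T\limp\theta$, then
\begin{align*}
\|\wh\veps-P^\perp w\|&=\op(1)\,(1+\|w\|),\\
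\|\Sigma(\wh\veps-P^\perp w)\|_\infty&=\op(1)\,(1+\|\Sigma w\|_\infty).
\end{align*}
\end{lem}

\begin{proof}
Let $\psi_h=0$ for $h<0$. For $0\le l\le p$, the trend contributes $\sum_{h<t}\psi_{h-l}\,\mu((t-h)/T)$ to $(L^lX)_t$. The same sum over all $h$ is a polynomial in $t$ of degree at most $r$. The difference $\mathsf e^{(l)}_t$ is bounded by $C\sum_{h\ge t}|\psi_{h-l}|(1+h)^r$, which is summable in $t$. Taking $l=0$ gives the first claim. We also obtain
\[
\wh\veps=P^\perp w+\sum_{l=1}^p(\theta_l-\check\theta_l)\,P^\perp\big(L^l\Psi(L)w+\mathsf e^{(l)}\big).
\]
The two bounds follow from Lemma \ref{LemElem}(d), since $\Sigma$ commutes with $L^l\Psi(L)$.
\end{proof}

We shall also use the following identity. If $Z=(I-\rho L)^{-d}\eta$ with $\rho\ne1$, and $Z^-=(I-\rho L)Z$, then $(I-\rho L)-\rho(I-L)=(1-\rho)I$ gives
\begin{equation}
\label{Abel}
\Sigma Z=\frac{\Sigma Z^--\rho Z}{1-\rho}.
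\end{equation}
By Lemma \ref{LemInv}, $\|Z\|_\infty$ and $\|\Sigma Z^-\|_\infty$ are $\Op(T^{d-1/2})$. For the latter, note that $Z^-=\eta$ if $d=1$, and use $\|\Sigma Z^-\|_\infty\le T\|Z^-\|_\infty$ if $d\ge2$. Hence, even when $\rho$ depends on $T$,
\begin{equation}
\label{AbelBound}
\|\Sigma Z\|_\infty=\Op\big(T^{d-1/2}/|1-\rho|\big).
\end{equation}

\medskip

\noindent\textbf{Proof of Theorem \ref{ThmLim}.} In Lemma \ref{LemInv}, we take $u_0=1$ and, for $j\ge1$, we choose $u_j$ so that
\begin{equation}
\label{Phase}
-\frac{\rho_j}{1-\rho_j}\,Z_{j,t}=q_j\,T^{d_j-1/2}\rho_j^{t-T}F_{j,t}.
\end{equation}
If $\rho_j=-1$, then $u_j=(-1)^T$ is real. All the convergences below are deduced from Lemma \ref{LemInv}, so they hold jointly.

We start with a formula for sums of squares. Let $x$ be real with $x\limf F$, jointly with the $F_j$. Let the $c_j$ be real constants, and let $|v_j|=1$, with $v_j$ real if $\rho_j=-1$. Then
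\begin{equation}
\label{Squares}
\frac1T\sum_{t=1}^T\Big(x_t+\sum_{j\in\cJ}c_j\re(v_j\rho_j^tF_{j,t})\Big)^2\liml\int F^2+\sum_{j\in\cJ}c_j^2\cE_j.
\end{equation}
To see this, expand the square using $2\re z\re z'=\re(z\bar z')+\re(zz')$. For distinct $j,l\in\cJ$, none of $\rho_j$, $\rho_j\rho_l$ and $\rho_j\bar\rho_l$ equals $1$, so the cross terms vanish in the limit by Lemma \ref{LemElem}(a). If $\omega_j<\pi$, then $\rho_j^2\ne1$ and the $j$-th square contributes only the average of $c_j^2|F_{j,t}|^2/2$. If $\omega_j=\pi$, this square is $c_j^2(\re F_{j,t})^2$. This proves \eqref{Squares}.

Consider the denominator of $\whk$, and let $D=\max(d_0,d)$. Since $\|\veps\|_\infty=\op(\sqrt T)$, we have uniformly in $t$
\[
\frac{w_t}{T^{D-1/2}}=\dI_{\{d_0=D\}}\sigma_0\re F_{0,t}+\dI_{\{d=D\}}\sum_{j\in\cJ}\sigma_j\re(u_j\rho_j^tF_{j,t})+\op(1).
\]
By Lemma \ref{LemElem}(a)--(b), Lemma \ref{LemRes} and \eqref{Squares},
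\begin{equation}
\label{Denom}
\frac{\|\wh\veps\|^2}{T^{2D}}\liml\dI_{\{d_0=D\}}\sigma_0^2\int W_{r,D-1}^2+\dI_{\{d=D\}}\sum_{j\in\cJ}\sigma_j^2\cE_j,
\end{equation}
where $W=\re V_0$ when $d_0=D$.

Assume that $d_0\ge d$. By \eqref{AbelBound}, $T^{-d_0-1/2}\Sigma w\limf\sigma_0W^{(d_0)}$. Lemmas \ref{LemElem}(d) and \ref{LemRes} give $T^{-d_0-1/2}\Sigma\wh\veps\limf\sigma_0C_{r,d_0}$. Thus $T^{-2d_0-2}\|\Sigma\wh\veps\|^2$ converges to $\sigma_0^2\int C_{r,d_0}^2$, and \eqref{LimA} follows from \eqref{Denom}.

Assume now that $d_0<d$. We apply \eqref{Abel} and \eqref{Phase} to each $j\in\cJ$. By \eqref{AbelBound}, the other components with $j\ge1$ are negligible, and so are the terms $\Sigma Z_j^-$ when $d\ge2$. Uniformly in $t$,
\begin{equation}
\label{Partial}
\frac{(\Sigma w)_t}{T^{d-1/2}}=x_t+\sum_{j\in\cJ}q_j\sigma_j\re(\rho_j^{t-T}F_{j,t})+\op(1),
\end{equation}
where
\[
x=\frac1{\sqrt T}\,\Sigma\Big(\veps+\sum_{j\in\cJ}\sigma_j\re\frac{\eta_j}{1-\rho_j}\Big)\ \text{ if }d=1,\qquad x=\frac{\sigma_0\re\Sigma Z_0}{T^{d-1/2}}\ \text{ if }d\ge2.
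\]
In both cases, Lemma \ref{LemInv} gives $x\limf\varsigma W^{(d-1)}$ for a Wiener process $W$ independent of $V_1,\dots,V_J$. We insert \eqref{Partial} in Lemma \ref{LemElem}(d). The oscillating terms contribute $\op(1)$ to the sum over $l$, by Lemma \ref{LemElem}(a), and they contribute $\sum_{j\in\cJ} q_j\sigma_j\re F_{j,T}$ to $y_T$. Together with Lemma \ref{LemRes}, this gives
\[
\frac{(\Sigma\wh\veps)_t}{T^{d-1/2}}=x_t^*+\sum_{j\in\cJ}q_j\sigma_j\re(\rho_j^{t-T}F_{j,t})+\op(1),
\]
where $x^*\limf\varsigma C_{r,d-1}-g_r\sum_{j\in\cJ}q_j\sigma_j\xi_j$. By \eqref{Squares}, $T^{-2d}\|\Sigma\wh\veps\|^2$ converges to the numerator of \eqref{LimB}. Dividing by \eqref{Denom} proves \eqref{LimB}.

Finally, an integrated Wiener process is almost surely not a polynomial. Hence $\cE_j$, $\int W_{r,k}^2$ and $\int C_{r,k}^2$ are almost surely positive. \hfill$\square$

\medskip

\noindent\textbf{Proof of Propositions \ref{PropNeg} and \ref{PropBlind}.} The first one is \eqref{LimB} with $q_1=1/2$, $\varsigma^2=\sigma_\veps^2+\sigma^2/4$ and $\wt W=\re V_1$.

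For the second one, $T|1-\rho_1|$ and $T|1-\rho_1^2|$ tend to infinity, so Lemma \ref{LemInv}, \eqref{Squares} and \eqref{Denom} still apply. Here \eqref{Partial} is an identity without remainder, and we divide it by $q_1\sim\sqrt T/b$. The contribution of $\veps$ vanishes and $q_1^{-1}(1-\rho_1)^{-1}\to\ii$, so $x/q_1\limf\sigma_1W$ with $W$ independent of $V_1$. The end of the previous proof gives
\[
\frac{T\whk}{q_1^2}\liml\Xi=1+\frac{\int(B_r-\xi_1g_r)^2}{\cE_1},
\]
and $T/q_1^2\to b^2$. The intervals $(b^2\mathsf k_{\alpha/2},b^2\mathsf k_{1-\alpha/2})$ with $b$ rational cover $(0,\infty)$, so one of them contains $\Xi$ with positive probability. For this $b$, that probability does not depend on $\sigma_1$ and is an asymptotic lower bound for the probability of acceptance. \hfill$\square$

\medskip

We turn to Section \ref{SecTest}. For $\omega\in[0,\pi]$, let $k(\omega)$ be an integer $k\in[0,T/2]$ such that $|\lambda_k-\omega|\le\pi/T$. The next two lemmas concern the component \eqref{Single}, with $k=k(\omega)$.

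\begin{lem}
\label{LemBand}
For any $\omega$, any $T$ and any half-width $m\ge1$ of the band,
\[
\dE\|(I-\Pi_k)Z\|^2\le4T^{2d}/m.
\]
\end{lem}

\begin{proof}
Let $\wt x(l)=T^{-1/2}\sum_te^{-\ii\lambda_lt}x_t$ be the discrete Fourier transform of a vector $x$. From $Z^-=(I-\rho L)Z$, we get
\[
(1-\rho e^{-\ii\lambda_l})\,\wt Z(l)=\wt{Z^-}(l)-T^{-1/2}\rho e^{-\ii\lambda_l}Z_T.
\]
Each term on the right has the form $T^{-1/2}\sum_tc_t\eta_t$ with $|c_t|\le\binom{T+d-2}{d-1}\le T^{d-1}$. As $\dE|\eta_t|^2=2$, the right-hand side has second moment at most $8T^{2d-2}$. For $1\le|l-k|\le T/2$, we have $|1-\rho e^{-\ii\lambda_l}|\ge2|l-k|/T$, and so $\dE|\wt Z(l)|^2\le2T^{2d}/(l-k)^2$. We sum over $|l-k|>m$ and use Parseval's identity.
\end{proof}

\begin{lem}
\label{LemSignal}
Let $\omega=\omega_T$ be any sequence in $[0,\pi]$ and $Y=T^{-d}P^\perp\Psi(L)\re Z$. Then
\[
\|Y\|=\Op(1),\qquad\|Y\|^{-1}=\Op(1),\qquad\|(I-\Pi_k)Y\|=\op(1).
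\]
If $T\sin\omega\to\infty$, then $\|Y\|^2/|\Psi(\rho)|^2\liml\frac12\int|V^{(d-1)}|^2$.
\end{lem}

\begin{proof}
In Lemma \ref{LemInv}, choose $u$ such that $u\Psi(\bar\rho)=|\Psi(\rho)|$, and let
\[
U_t=T^{-1/2}\re(\rho^tF_t)=T^{-d}\re(\bar uZ_t).
\]
By Lemma \ref{LemElem}(c), $Y$ differs from $|\Psi(\rho)|P^\perp U$ by $\op(1)$ in Euclidean norm, and $|\Psi(\rho)|$ is bounded away from $0$ and $\infty$. By Lemma \ref{LemBand}, $\|(I-\Pi_k)U\|=\op(1)$. For $y\in\dR$, let $H_y(\tau)=\re(e^{\ii y\tau}V^{(d-1)}(\tau))$. Its derivative of order $d-1$ has quadratic variation $1$ on $[0,1]$, so $H_y$ is almost surely not a polynomial. By passing to subsequences, it suffices to treat three cases.

If $T\sin\omega\to\infty$, Lemma \ref{LemElem}(a) applies to $\rho$ and to $\rho^2$. It gives $\|PU\|=\op(1)$ and $\|U\|^2\liml\frac12\int|V^{(d-1)}|^2$.

If $T(\pi-\omega)\to y<\infty$, we still have $\|PU\|=\op(1)$, and $\|U\|^2\liml\int H_{-y}^2>0$.

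If $T\omega\to y<\infty$, Lemma \ref{LemElem}(b) gives $\|P^\perp U\|^2\liml\int(H_y-\cR_rH_y)^2>0$. Here $k$ is bounded, and $PU$ is a combination of the vectors $(T^{-1/2}(t/T)^a)_t$, $0\le a\le r$, with coefficients $\Op(1)$. By summation by parts, their Fourier transforms are $O(1/|l|)$ for $1\le|l|\le T/2$. Hence $\|(I-\Pi_k)PU\|^2=\Op(1/(m-k))=\op(1)$.

In each case, all the claims follow.
\end{proof}

Let $\wh X^0=P^\perp(\Psi(L)\veps+\mathsf e)$ be the value of $\wh X$ under $\cH_0$. Let $f(\omega)=\sigma_\veps^2|\Psi(e^{\ii\omega})|^2$, and let $\gamma(h)=\sigma_\veps^2\sum_a\psi_a\psi_{a+|h|}$ be the associated autocovariance.

\begin{lem}
\label{LemNoise}
The following statements hold.
\begin{enumerate}
\item[(a)] We have $\|\wh X^0\|^2=\Op(T)$ and $\max_k\dE\|\Pi_k\wh X^0\|^2\le Cn$.
\item[(b)] If $\|\wh X-\wh X^0\|=\Op(T^{1/4})$, then $\wh\gamma(h)\limp\gamma(h)$ for each $h$, and $\sup_\omega|\wh f(\omega)/f(\omega)-1|=\Op(1/\log T)$.
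\item[(c)] With probability tending to one, $\|\Pi_k\wh X^0\|\le\sqrt{f(\lambda_k)}\,(b_k-\sqrt n/4)$ for all $k$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume that $\sigma_\veps=1$. For any matrix $A$, $\dE\|A\veps\|^2$ is at most the rank of $A$ times its squared operator norm. This gives (a). It also gives $\|\wh X^0-x\|=\Op(1)$, where $x=\Psi(L)\veps$.

For (b), let $h\ge0$ and write
\[
\frac1T\langle x,L^hx\rangle=\sum_{a,b\ge0}\psi_a\psi_b\,\frac1T\langle L^a\veps,L^{b+h}\veps\rangle.
\]
If $a\ne b+h$, the normalized inner product on the right has $L^2$ norm at most $T^{-1/2}$. If $a=b+h$, it is within $C(T^{-\delta/(2+\delta)}+a/T)$ of $1$ in $L^1$, by the von Bahr--Esseen inequality with $\kappa=1+\delta/2$. Thus $\dE|T^{-1}\langle x,L^hx\rangle-\gamma(h)|\le CT^{-\delta/(2+\delta)}$, uniformly in $h$. By the Cauchy--Schwarz inequality, replacing $x$ by $\wh X$ changes these autocovariances by $\Op(T^{-1/4})$, uniformly in $h$. Therefore
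\[
\sup_\omega|\wh f(\omega)-f(\omega)|\le\frac1\ell\sum_h|h\gamma(h)|+\Op\big(\ell\,T^{-\delta/(2+\delta)}+\ell\,T^{-1/4}\big),
\]
and (b) follows because $f$ is bounded below.

For (c), let $B=T^{1/(2+\delta)}$ and let $\veps'_t$ be $\veps_t\dI_{\{|\veps_t|\le B\}}$ minus its mean. We have $T\,\dP(|\veps_1|>B)\to0$, and the mean is $O(B^{-1-\delta})=o(T^{-1/2})$. Hence $\|\veps-\veps'\|=\op(1)$. The matrix $\Pi_k$ is circulant, so its diagonal entries are at most $n/T$, and any unit vector $v$ in its range satisfies $\|v\|_\infty\le\sqrt{n/T}$. For large $T$, Bernstein's inequality then gives
\[
\dP(\langle v,\veps'\rangle>y)\le2e^{-y^2/2},\qquad0\le y\le\log T.
\]
Let $A_k=\nu_k/n$, which tends to infinity uniformly in $k$. The unit sphere of the range of $\Pi_k$ has a net of radius $1/A_k$ with at most $(3A_k)^n$ points. The maximum of $\langle v,\veps'\rangle$ over this net is at least $(1-1/A_k)\|\Pi_k\veps'\|$. For $y=(1-1/A_k)(\sqrt{2\nu_k}+\sqrt n/2)$, we have $y^2/2\ge\nu_k+n\sqrt{A_k/2}-4n$. Hence, for large $T$ and all $k$,
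\[
\dP\Big(\|\Pi_k\veps'\|>b_k-\frac{\sqrt n}2\Big)\le2\exp\Big(-\nu_k+n\big(\log(3A_k)+4-\sqrt{A_k/2}\,\big)\Big)\le2e^{-\nu_k}.
\]
Moreover, $\sum_ke^{-\nu_k}=O(e^{-\sqrt{\log T}}\log T)\to0$.

It remains to apply the filter. Let $L_\circ$ be the cyclic shift. Since $\dE\|(L^h-L_\circ^h)\veps\|^2\le h$, we have $\|\wh X^0-\Psi(L_\circ)\veps'\|=\Op(1)$. The matrix $\Psi(L_\circ)$ is diagonal in the Fourier basis, with eigenvalues of modulus $\sqrt{f(\lambda_l)}$, and $f$ is even, periodic, Lipschitz and positive. Thus, uniformly in $k$,
\[
\|\Pi_k\wh X^0\|\le\sqrt{f(\lambda_k)}\,(1+Cm/T)\,\|\Pi_k\veps'\|+\Op(1).
\]
As $n\to\infty$ and $b_k=O(\sqrt{\log T})$, this proves (c).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{ThmTest}.} Let $K_T^0=\|\Sigma P^\perp\veps\|^2/(\sigma_\veps^2T^2)$. It depends only on $\veps$, and $K_T^0\liml\int B_r^2$ by Lemma \ref{LemElem}(d). Suppose that
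\begin{equation}
\label{Small}
\|S^\eta\|=\Op(\sqrt{\log T})\qquad\text{and}\qquad\|\Sigma S^\eta\|_\infty=\op(\sqrt T).
\end{equation}
Then $\|P^\perp w\|^2/T\limp\sigma_\veps^2$. If $\check\theta_T$ is consistent, Lemmas \ref{LemElem}(d) and \ref{LemRes} give $\whk=K_T^0+\op(1)$. In addition, Lemma \ref{LemElem}(c)--(d) gives $\|\Sigma\wh X-\Psi(1)\Sigma P^\perp\veps\|_\infty=\op(\sqrt T)$, and Lemma \ref{LemNoise}(b) gives $\wh f(0)\limp\sigma_\veps^2\Psi(1)^2$. So $\wt K_T=K_T^0+\op(1)$ as well. This is the only property of the two statistics that we use. We also note that
\begin{equation}
\label{Crude}
\sup_\omega\wh f(\omega)\le\frac{\ell\,\|\wh X\|^2}{T}\qquad\text{and}\qquad b_k^2=2\log(1+T\sin\lambda_k)+o(\log T),
\end{equation}
the latter uniformly in $k$.

\smallskip

(i) Under $\cH_0$, Lemma \ref{LemNoise}(b) gives $b_k\wh f(\lambda_k)^{1/2}=f(\lambda_k)^{1/2}(b_k+\op(1))$, uniformly in $k$. Then $\dP(\whm>1)\to0$ by Lemma \ref{LemNoise}(c). Since \eqref{Small} holds, the size tends to $\alpha$.

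\smallskip

(ii) We have $\wh X=\wh X^0+\sum_j\sigma_jT^{d_j}Y_j$, where each $Y_j$ is as in Lemma \ref{LemSignal}. Choose a component $j$ of largest multiplicity $D$, and let $k=k(\omega_j)$. For $l\ne j$ and large $T$, $\Pi_k\Pi_{k(\omega_l)}=0$, so that $\|\Pi_kY_l\|=\op(1)$. Hence $\|\Pi_k\wh X\|=T^D(\sigma_j\|Y_j\|+\op(1))$. By \eqref{Crude}, $b_k^2\wh f(\lambda_k)=\Op(T^{2D-1}\log^2T)$. It follows that $1/\whm=\Op(T^{-1}\log^2T)$.

\smallskip

(iii) It suffices to bound the power along an arbitrary sequence $(\omega,\sigma)$ with $s=\sigma T^d\ge c\,\sigma_\veps\sqrt{\log T}$. Let $k=k(\omega)$. We have $\wh X=\wh X^0+sY$ and $n=o(s^2)$, so Lemmas \ref{LemSignal} and \ref{LemNoise}(a) give
\begin{equation}
\label{Peak}
\|\Pi_k\wh X\|=s\,(\|Y\|+\op(1)).
\end{equation}
By passing to subsequences, we may assume that one of the next three cases holds.

First, suppose that $s>T^{1/4}$. By \eqref{Crude}, $b_k^2\wh f(\lambda_k)=\Op((1+s^2/T)\log^2T)=\op(s^2)$. So $\whm\limp\infty$ by \eqref{Peak}.

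Second, suppose that $s\le T^{1/4}$ and $s/b_k\to\infty$. Then $\wh f(\lambda_k)=\Op(1)$ by Lemma \ref{LemNoise}(b), and again $\whm\limp\infty$.

Third, suppose that $\sqrt2\,s/(\sigma_\veps b_k)\to c_*<\infty$. As $b_k^2\le(2+o(1))\log T$, we have $c_*\ge c$ and $s=O(\sqrt{\log T})$. In particular, $\check\theta_T$ is consistent and $\|S^\eta\|=\Op(\sqrt{\log T})$. We also have $\liminf b_k^2/\log T>0$. By \eqref{Crude}, there is $a>0$ such that $T|1-\rho|\ge T\sin\omega\ge T^a$ for large $T$. Then \eqref{AbelBound} gives $\|\Sigma S^\eta\|_\infty=\Op(sT^{1/2-a})$, and \eqref{Small} holds. By \eqref{Peak} and Lemmas \ref{LemSignal} and \ref{LemNoise}(b),
\[
\whm\ge\frac{\|\Pi_k\wh X\|^2}{b_k^2\wh f(\lambda_k)}=M_T^0+\op(1),\qquad M_T^0=\frac{c_*^2\,\|Y\|^2}{2|\Psi(\rho)|^2}\liml\frac{c_*^2}4\int|V^{(d-1)}|^2.
\]
The variable $M_T^0$ depends only on $\eta$, so it is independent of $K_T^0$. The upper limit of the probability of acceptance is thus at most
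\[
(1-\alpha)(1-\pi_d(c_*))\le1-\cP_d(c).
\]
This completes the proof. \hfill$\square$

\medskip

\noindent\textbf{Proof of Theorem \ref{ThmEnv}.} We reduce the problem to the detection of one signal among many orthogonal ones, and then adapt the classical mixture argument (see \cite{IngsterSuslina}) to signals of random energy. We may assume that $\sigma_\veps=1$. Since $X$ is a function of $w=S^\eta+\veps$ which does not depend on $(\omega,\sigma)$, we regard $\varphi_T$ as a function of $w$ with values in $[0,1]$. By continuity, we can choose $0<\beta<1/3$ such that
\[
\pi^*=\pi_d\big(c/\sqrt{1-3\beta}\,\big)<\pi_d(c)+\Delta.
\]

Suppose that $\Omega_T$ has measure larger than $T^{-\beta}$ for infinitely many $T$, and restrict to these $T$. For large $T$, a greedy selection gives $N\ge T^{1-2\beta}$ frequencies in $\Omega_T$ whose distances to each other, to $0$ and to $\pi$ are at least $T^{\beta/2-1}$. Let $S_j$ be the component \eqref{Single} at the $j$-th of these frequencies, with $\sigma=\sigma_T(c)$. Let $S_j'$ be its projection on the corresponding band of half-width $\lceil\log^2T\rceil$. For large $T$, these $N$ bands span mutually orthogonal subspaces. By Lemma \ref{LemBand},
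\[
\max_j\dE\|S_j-S_j'\|^2\le4c^2/\log T.
\]
The total variation distance between $\mathcal N(x,I)$ and $\mathcal N(x',I)$ is at most $\|x-x'\|$. Hence, uniformly in $j$,
\begin{equation}
\label{TV}
\dE\varphi_T(S_j+\veps)=\dE\varphi_T(S_j'+\veps)+o(1).
\end{equation}

Let $\cG_j$ be the event $\{\|S_j'\|^2\le2(1-3\beta)\log T\}$. Along any sequence of indices $j=j_T$, Lemma \ref{LemSignal} with $\Psi=1$ and $r=-1$ gives $\|S_j'\|^2/\log T\liml\frac{c^2}2\int|V^{(d-1)}|^2$. Therefore $\dP(\cG_j)\to1-\pi^*$, uniformly in $j$. For $y\in\dR^T$, define the truncated likelihood ratio
\[
\cL_j(y)=\dE\Big[\dI_{\cG_j}\exp\Big(\langle S_j',y\rangle-\frac12\|S_j'\|^2\Big)\Big].
\]
It depends on $y$ only through its projection on the $j$-th band. Since $\veps$ is standard Gaussian, the variables $\cL_j(\veps)$ are independent, and their means are $\dP(\cG_j)$. Choose $1<\kappa\le2$ such that $\kappa(1-3\beta)<1-2\beta$. By Jensen's inequality,
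\[
\dE\,\cL_j(\veps)^\kappa\le\dE\big[\dI_{\cG_j}e^{\kappa(\kappa-1)\|S_j'\|^2/2}\big]\le T^{\kappa(\kappa-1)(1-3\beta)}.
\]
The von Bahr--Esseen inequality now gives
\[
\dE\Big|\frac1N\sum_{j=1}^N\big(\cL_j(\veps)-\dP(\cG_j)\big)\Big|^\kappa\le C\,T^{(\kappa-1)(\kappa(1-3\beta)-(1-2\beta))}\longrightarrow0.
\]
So $N^{-1}\sum_j\cL_j(\veps)\to1-\pi^*$ in $L^1$. Bounding $\varphi_T$ by $1$ outside $\cG_j$ and using \eqref{TV}, we obtain
\begin{align*}
\frac1N\sum_{j=1}^N\dE\varphi_T(S_j+\veps)&\le\pi^*+\dE\Big[\varphi_T(\veps)\,\frac1N\sum_{j=1}^N\cL_j(\veps)\Big]+o(1)\\
&\le\pi^*+(1-\pi^*)\alpha+o(1).
\end{align*}
Since $\alpha+(1-\alpha)\pi^*<\cP_d(c)+\Delta$, this contradicts the fact that all $N$ frequencies belong to $\Omega_T$. \hfill$\square$

\end{document}
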